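\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}[2]{D(#1 \,\|\, #2)}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Asymptotically Minimax Power Priors for Sequences\\
and Networks of Studies under Predictive Log-Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

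\maketitle

\begin{abstract}
For one historical study, the best exponent of the power prior under
predictive log-loss obeys a harmonic law. This paper treats any
number of studies and optimizes over all methods of borrowing. The
studies share a smooth identifiable model with a compact
$d$-dimensional parameter set, and the expected Kullback--Leibler
divergences between some pairs of them have known bounds. The bounds
place study~$u$, of size~$n_u$, at a distance~$\delta_u$ from the
current study, of size~$N$. Let
$E^{*} = \min_x \{x^2 + \sum_u n_u (1 - x\delta_u)_+^2\}$, with
minimizer~$x^{*}$. As $E^{*} \to \infty$, the minimax risk is
$\frac d2 \ln(1 + N/E^{*}) + o(1)$, uniformly in the number, sizes,
and arrangement of the studies. The power prior with exponents
$(1 - x^{*}\delta_u)_+$ attains it, once mixed with a vanishing share
of the initial prior. We also find the limiting minimax risk when
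every study is scored in turn, for a fixed network whose sizes grow
in inverse proportion to its bounds. There the harmonic law has a
sharp threshold. In a chain of equal studies, applying it to the
latest study alone is asymptotically minimax for every length of the
chain if and only if its exponent is at most~$1/3$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The \emph{power prior} of Ibrahim and Chen~\cite{IbrahimChen00} turns
historical datasets $\cD_0, \dots, \cD_{K-1}$ and an initial
prior~$\pi_0$ into a prior for a new study,
\begin{equation}
\label{eq:pp}
\pi_a(\vartheta) \;\propto\; \pi_0(\vartheta)
\prod_{u=0}^{K-1} L(\vartheta \mid \cD_u)^{a_u}.
\end{equation}
Each \emph{discounting parameter}~$a_u$, normally in~$[0,1]$, says
how much an observation of study~$u$ counts. An analyst who adopts
\eqref{eq:pp} must choose the exponents. The analyst also passes over
other ways of borrowing, such as commensurate priors~\cite{Hobbs11}
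and meta-analytic priors~\cite{Schmidli14}.

Both choices have some theory behind them. Ibrahim, Chen, and
Sinha~\cite{IbrahimChenSinha03} characterized the form~\eqref{eq:pp}
by a variational criterion, in which the exponents appear as inputs.
Chen and Ibrahim~\cite{ChenIbrahim06} obtained exponents by matching
a hierarchical model with independent normal study effects. The
exponents can also be fitted by empirical
Bayes~\cite{Gravestock19} or given
hyperpriors~\cite{Banbeta19,Shen26}.

Reznik~\cite{Reznik26,Reznik26b} recently derived the exponent from
the predictive log-loss. For a model of dimension~$d$ and one
historical study of size~$N_0$ at divergence~$D$, he obtained the
\emph{harmonic law}
\begin{equation}
\label{eq:harmonic}
a_0^{*} = \frac{d}{2N_0 D + d},
\qquad\text{that is,}\qquad
\frac{1}{a_0^{*} N_0} = \frac{1}{N_0} + \frac{2D}{d}.
\end{equation}
This is an optimum among power priors, for a single static pair of
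studies. It leaves open whether some other method borrows better. It
also leaves open how to discount several studies, for instance a
series along which the parameter drifts.

This paper answers the two questions together. Suppose that the
expected divergence is at most~$D_e$ for certain pairs~$e$ of
studies, and that nothing else is known about the joint law of their
parameters. Give each such pair the length $\sqrt{2D_e/d}$, and
let~$\delta_u$ be the length of a shortest path from study~$u$ to the
current study. With~$n_u$ the size of study~$u$, define
\begin{equation}
\label{eq:law}
E^{*} = \min_{x \ge 0}
\Bigl\{ x^2 + \sum_{u<K} n_u (1 - x\delta_u)_+^2 \Bigr\},
\qquad
a_u^{*} = (1 - x^{*}\delta_u)_+,
\end{equation}
where~$x^{*}$ is the minimizer. For a smooth identifiable family on a
compact parameter set, we prove that the minimax risk on~$N$ current
observations, over all procedures, is
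\begin{equation}
\label{eq:value-intro}
\frac d2 \ln\Bigl(1 + \frac{N}{E^{*}}\Bigr) + o(1)
\qquad (E^{*} \to \infty).
\end{equation}
The power prior with exponents~$a_u^{*}$, mixed with a vanishing
share of~$\pi_0$, attains this value (Theorem~\ref{thm:main}). The
error is uniform in~$N$ and in the network. For one historical study,
\eqref{eq:law} is~\eqref{eq:harmonic}, which therefore cannot be
improved by leaving the power-prior family. If the bounds hold
surely, and not just in expectation, no procedure improves the worst
case by more than about $\frac12\ln(\pi d)$ nats
(Theorem~\ref{thm:hard}).

The result rests on an explicit least favorable law. Under it, the
current parameter is displaced at random from a fixed point, and
study~$u$ is displaced in the same direction by the
fraction~$a_u^{*}$ of that amount. For normal data, the posterior
under this law is exactly the power prior.

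A second criterion adds up the losses of all the studies, each
predicted from its predecessors. We solve this problem for a fixed
network with growing sizes and proportionally shrinking bounds. Power
priors are again asymptotically minimax, although their exponents may
have to be negative (Theorem~\ref{thm:total}). When the network is a
tree, borrowing from the parent study alone by the harmonic law is
asymptotically minimax exactly when an explicit matrix has no
eigenvalue above one (Theorem~\ref{thm:tree}). For equal chains of
all lengths the condition is $a_0^{*} \le 1/3$. For one study reused
by several later ones, it says that the exponents sum to at most one.

Several ingredients come from elsewhere. Weights that fall linearly
in a bias bound go back to the minimax linear estimators of Sacks and
Ylvisaker~\cite{Sacks78}, and our least favorable law follows the
idea of a hardest one-dimensional subfamily~\cite{Donoho94}. Moment
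constraints with Gaussian saddle points appear in the work of
Pinsker~\cite{Pinsker80} and in the duality between maximum entropy
and robust Bayes~\cite{GrunwaldDawid04}. The information bound uses
the method of Efroimovich~\cite{Efroimovich79}, and the vague mixture
component is the device of~\cite{Schmidli14}. Among recent results,
Chakraborty and Maity~\cite{Chakraborty26} find the minimax rate of
squared error for several sources with given bias bounds, and Brock
and Nagler~\cite{Brock26} give rates for weighted risk minimization
under drift. Those results concern orders of magnitude. To our
knowledge, the exact value~\eqref{eq:value-intro}, its attainment by
a power prior, and the threshold for the harmonic law are new.

Section~\ref{sec:setup} sets up the problem.
Section~\ref{sec:main} treats the loss of the current study,
Section~\ref{sec:total} the total loss, and Section~\ref{sec:tree}
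the threshold. Section~\ref{sec:numerics} works two examples, and
Section~\ref{sec:discussion} discusses the scope of the results. The
longer proofs are in the appendices.

\section{Setting, Networks of Studies, and the Minimax Criterion}
\label{sec:setup}

Let $\{p_\vartheta\}$ be a family of positive densities. The true
parameters lie in a compact set $B \subset \mathbb{R}^d$ with
nonempty interior. The family is defined on a neighborhood of a
compact convex set~$B^{+}$ whose interior contains~$B$. The initial
prior~$\pi_0$ is a continuous positive density on~$B^{+}$. We write
$I(\vartheta)$ for the Fisher information,
$\|z\|_\vartheta^2 = z^{\top} I(\vartheta) z$, and
$\KL{\vartheta}{\vartheta'}$ for the Kullback--Leibler divergence
$\KL{p_\vartheta}{p_{\vartheta'}}$.

The studies are numbered $0, \dots, K$ in order of time. Given
$\bth = (\theta_0, \dots, \theta_K) \in B^{K+1}$, all observations
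are independent, and~$\cD_u$ consists of~$n_u \ge 1$ draws
from~$p_{\theta_u}$. Study~$K$ is the current one, and we abbreviate
$N = n_K$ and $\theta = \theta_K$. Sums over~$u$ run over the
historical studies.

A \emph{network} is a connected graph on the studies, with a bound
$D_e \ge 0$ on each edge. It defines the class~$\cP$ of all
laws~$\Pi$ on~$B^{K+1}$ such that
\begin{equation}
\label{eq:class}
\E_\Pi\, \KL{\theta_u}{\theta_v} \le D_e
\qquad \text{for every edge } e = \{u, v\},\ u < v.
\end{equation}
A chain describes drift over time. A star centered at~$K$ describes
studies that have each been compared with the current one. The
class~$\cP$ contains every fixed~$\bth$ that obeys the bounds, and
every random-effects law that obeys them on average, whatever its
shape or dependence. Edge~$e$ has length $\sigma_e = \sqrt{2D_e/d}$,
and~$\delta_u$ is the shortest-path distance from~$u$ to~$K$.

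A \emph{procedure} for study~$k$ is any conditional density
$q(\cdot \mid \cD_0, \dots, \cD_{k-1})$ for its data. Every Bayesian
borrowing method with a proper predictive distribution gives one. So
does every rule that predicts the observations one at a time and
retunes itself along the way. As in~\cite{Reznik26}, the
\emph{predictive risk} is
\begin{equation}
\label{eq:risk}
R_k(q, \bth) = \E_{\bth}\,
D\bigl(p_{\theta_k}^{\,n_k} \,\big\|\,
q(\cdot \mid \cD_0, \dots, \cD_{k-1})\bigr),
\end{equation}
the expected cumulative log-loss in excess of that of the true
distribution. The minimax risk for the current study is
\begin{equation}
V = \inf_q \sup_{\Pi \in \cP} \E_\Pi R_K(q, \bth).
\end{equation}

Because~$B^{+}$ is compact, \eqref{eq:pp} is a proper prior for any
real exponents. Its effective sample size is $E = \sum_u n_u a_u$.
For $E > 0$, the \emph{safeguarded power prior} is
\begin{equation}
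\label{eq:safe}
\frac{E}{1+E}\,\pi_a + \frac{1}{1+E}\,\pi_0,
\end{equation}
and~$q_a$ denotes its prior-predictive density. The second component
limits the loss from the rare large discrepancies that
\eqref{eq:class} allows.

\section{The Minimax Discounting Parameters}
\label{sec:main}

Two conditions on the family are used throughout.
\begin{itemize}
\item[(C.1)] \emph{Smoothness.} The function $\ln p_\vartheta(y)$ has
three continuous derivatives in~$\vartheta$. On~$B^{+}$, those of
orders one to three are bounded by a function $M(y) \ge 1$ with
$\sup_{\vartheta \in B^{+}} \E_\vartheta M^4 < \infty$.
\item[(C.2)] \emph{Identifiability.} On~$B^{+}$, distinct parameters
give distinct distributions, and~$I(\vartheta)$ is positive definite.
\end{itemize}
They hold for minimal exponential families when~$B^{+}$ lies in the
interior of the natural parameter space. They also hold for logistic
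and Poisson regression with bounded random covariates that have the
same nondegenerate law in every study.

The function minimized in~\eqref{eq:law} is strictly convex and
differentiable, with nonpositive derivative at zero. Its minimizer is
therefore a stationary point, which gives the first of the identities
\begin{equation}
\label{eq:ident}
x^{*} = \sum_u n_u a_u^{*} \delta_u,
\qquad
E^{*} = x^{*2} + \sum_u n_u a_u^{*2} = \sum_u n_u a_u^{*}.
\end{equation}
The last equality follows on multiplying the first by~$x^{*}$, since
$x^{*}\delta_u = 1 - a_u^{*}$ whenever $a_u^{*} > 0$. Thus~$E^{*}$ is
the effective sample size of the exponents~$a^{*}$.

\begin{theorem}[Minimax borrowing]
\label{thm:main}
Under (C.1)--(C.2), as $E^{*} \to \infty$,
\begin{equation}
\label{eq:value}
V = \frac d2 \ln\Bigl(1 + \frac{N}{E^{*}}\Bigr) + o(1)
\qquad\text{and}\qquad
\sup_{\Pi \in \cP} \E_\Pi R_K(q_{a^{*}}, \bth) = V + o(1).
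\end{equation}
The errors are uniform in~$K$, the graph, the bounds~$D_e$, and all
sample sizes, including~$N$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Its upper half rests on the
following expansion, proved in Appendix~\ref{app:risk}.

\begin{proposition}[Risk of a power prior]
\label{prop:risk}
Assume (C.1)--(C.2) and fix $A \ge 1$. Let real exponents satisfy
$|a_u| \le A$, $\sum_u n_u |a_u| \le AE$, and $E \ge 2$. Put
$Q = \sum_u n_u |a_u|\,|\theta_u - \theta|^2$. For every~$\bth$,
\begin{equation}
\label{eq:crude}
R_K(q_a, \bth) \le \frac d2 \ln\Bigl(1 + \frac NE\Bigr) + C \ln E .
\end{equation}
If $Q \le A \ln^2 E$, then, as $E \to \infty$,
\begin{equation}
\label{eq:expansion}
\begin{split}
R_K(q_a, \bth) \le{}& \frac d2 \ln\Bigl(1 + \frac NE\Bigr) \\
&+ \frac{N}{2(E+N)}
\biggl[\frac{\|\sum_u n_u a_u (\theta_u - \theta)\|_\theta^2
+ d \sum_u n_u a_u^2}{E} - d\biggr] + o(1).
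\end{split}
\end{equation}
If $Q \le A$ and $N \le AE$, then~\eqref{eq:expansion} holds with
equality. The constant~$C$ and the rate of the error depend only on
the family, $B$, $B^{+}$, $\pi_0$, and~$A$.
\end{proposition}

The bias term in~\eqref{eq:expansion} is largest when all the
discrepancies point the same way. At $a = a^{*}$ it is then
$d\,x^{*2}$ to leading order, and the bracket vanishes
by~\eqref{eq:ident}.

To see why nothing does better, take normal observations with
identity covariance and suppose $x^{*} > 0$. Draw
$\theta \sim \mathcal{N}(0, \Id/x^{*2})$ and set
$\theta_u = a_u^{*}\theta$. This law satisfies the
bounds~\eqref{eq:class}. Given the historical means~$\bar y_u$, the
posterior of~$\theta$ has precision
$x^{*2} + \sum_u n_u a_u^{*2} = E^{*}$ and mean
$\sum_u n_u a_u^{*} \bar y_u / E^{*}$. That is the power prior with a
flat~$\pi_0$, which is therefore a Bayes rule against a law that the
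bounds allow.

\begin{corollary}[Discounting by age]
\label{cor:age}
Let the network be a chain with $K \ge 2$ historical studies of
size~$n$ and a bound $D > 0$ between consecutive studies. The study
of age $j = K - u$ has the exponent
\begin{equation}
\label{eq:age}
a_u^{*} = \Bigl(1 - \frac jJ\Bigr)_+,
\qquad\text{where}\qquad
\sum_{j=1}^{K} j\,(J - j)_+ = \frac{d}{2nD}.
\end{equation}
The latest study is the only one with a positive exponent if and only
if $2nD \ge d$.
\end{corollary}

\begin{proof}
Here $\delta_u = j\sigma$ with $\sigma^2 = 2D/d$. Substituting
$J = 1/(x^{*}\sigma)$ in the first identity of~\eqref{eq:ident}
gives~\eqref{eq:age}. The sum in~\eqref{eq:age} is strictly
increasing for $J \ge 1$ and equals one at $J = 2$.
\end{proof}

The decay is linear in age, and it ends at a finite horizon. Two
further features of~\eqref{eq:law} hold in every network.

\begin{remark}[Closed form]
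Sort the studies by distance. Those with positive exponents form an
initial segment of the list, and with sums over that segment,
\begin{equation}
\label{eq:closed}
x^{*} = \frac{\sum n_u \delta_u}{1 + \sum n_u \delta_u^2},
\qquad
E^{*} = \sum n_u
- \frac{(\sum n_u \delta_u)^2}{1 + \sum n_u \delta_u^2}.
\end{equation}
For $K = 1$ this is~\eqref{eq:harmonic}. The exponents do not
involve~$N$, so one prior serves every current sample size.
\end{remark}

\begin{remark}[The cap is shared]
If every $\delta_u$ is at least $\sqrt{2D/d}$, the choice
$x = \sqrt{d/(2D)}$ in~\eqref{eq:law} gives $E^{*} \le d/(2D)$. The
cap found in~\cite{Reznik26} for one study thus applies to all of
them together. Applying~\eqref{eq:harmonic} to each study separately
can borrow nearly~$K$ times as much, because it makes no allowance
for a bias common to the studies.
\end{remark}

One may prefer to treat the parameters as fixed. Let~$V_0$ be the
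minimax risk over all $\bth \in B^{K+1}$ with
$\KL{\theta_u}{\theta_v} \le D_e$ on every edge. This smaller class
changes the answer by a bounded amount, whatever the network.

\begin{theorem}[Deterministic bounds]
\label{thm:hard}
Under (C.1)--(C.2), as $E^{*} \to \infty$ and with the uniformity of
Theorem~\ref{thm:main},
\begin{equation}
V - \gamma_d - o(1) \le V_0 \le V,
\qquad
\gamma_d = \ln\Gamma\Bigl(1 + \frac d2\Bigr)
+ \frac d2 \ln\frac{2e}{d}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:hard}. By Stirling's bound,
$\gamma_d \le \frac12 \ln(\pi d) + \frac{1}{6d}$. For one parameter,
$\gamma_1 < 0.73$ nats.

\section{Minimax Analysis When Every Study Is Scored}
\label{sec:total}

In a continuing series, each study is current once and historical
afterwards. It is then natural to minimize the worst case of the
total risk $\sum_{k=1}^{K} R_k$. This differs from minimizing the
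worst case of each term, since one law~$\Pi$ must serve for all the
terms.

Fix a network with all $D_e > 0$. Its \emph{$m$-th scaling} has sizes
$m n_u$ and bounds $D_e/m$. Let~$V_m^{\mathrm{tot}}$ be the minimax
total risk of this scaling over the class~\eqref{eq:class}. A
sequence of procedures is \emph{asymptotically minimax} if its
worst-case total risk is $V_m^{\mathrm{tot}} + o(1)$ as
$m \to \infty$. A \emph{power-prior scheme} predicts each study~$k$
by~\eqref{eq:safe}, with real exponents $a_{ku}$, $u < k$, that do
not depend on~$m$ and have $\sum_{u<k} n_u a_{ku} > 0$.

The answer is a determinant maximization, akin to covariance
selection~\cite{Dempster72}. Let~$\cC$ be the set of covariance
matrices of centered real vectors $(g_1, \dots, g_K)$ such that, with
$g_0 = 0$, $\E(g_u - g_v)^2 \le \sigma_e^2$ on every edge. This set
is convex, and it is compact because the graph is connected. Put
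\begin{equation}
\label{eq:maxdet}
\Omega = \diag\Bigl(\frac1{n_1}, \dots, \frac1{n_K}\Bigr)
+ \frac{\one\one^{\top}}{n_0},
\qquad
\Sigma^{*} = \arg\max_{\Sigma \in \cC}\ \ln\det(\Omega + \Sigma).
\end{equation}
The maximizer is unique by strict concavity. For
$U \sim \mathcal{N}(0, \Omega + \Sigma^{*})$, define~$w_{ku}$
and~$E_k$ by
\begin{equation}
\label{eq:regress}
\E[U_k \mid U_1, \dots, U_{k-1}] = \sum_{u=1}^{k-1} w_{ku} U_u,
\qquad
\Var[U_k \mid U_1, \dots, U_{k-1}] = \frac1{n_k} + \frac1{E_k},
\end{equation}
and let $w_{k0} = 1 - \sum_{u=1}^{k-1} w_{ku}$.

\begin{theorem}[Total risk]
\label{thm:total}
Under (C.1)--(C.2), for every fixed network with positive bounds,
\begin{equation}
\label{eq:total}
\lim_{m \to \infty} V_m^{\mathrm{tot}} = V^{\mathrm{tot}}
:= \frac d2 \ln\bigl[n_1 \cdots n_K \det(\Omega + \Sigma^{*})\bigr].
\end{equation}
Exactly one power-prior scheme is asymptotically minimax. Its
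exponents are $a_{ku} = E_k w_{ku}/n_u$.
\end{theorem}

The proof is in Appendix~\ref{app:total}. The exponents are no longer
confined to~$[0,1]$. Section~\ref{sec:numerics} gives a chain of four
studies in which one of them is negative. By the uniqueness
statement, no scheme with conventional exponents is asymptotically
minimax there.

\section{A Threshold for the Harmonic Law}
\label{sec:tree}

Suppose now that each study $k \ge 1$ is linked to exactly one
earlier study, its \emph{parent}, so that the network is a tree. The
\emph{harmonic scheme} applies~\eqref{eq:harmonic} to the parent and
gives every other study the exponent zero. Define a symmetric
matrix~$H$, indexed by the edges, by
\begin{equation}
\label{eq:H}
H_{ef} = \frac{d}{2 n_v \sqrt{D_e D_f}}
\quad \text{if $e \ne f$ meet at study $v$},
\qquad H_{ef} = 0 \quad \text{otherwise}.
\end{equation}
An entry compares the geometric mean of the caps $d/(2D_e)$ and
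$d/(2D_f)$ with the size of the study that the two edges share.

\begin{theorem}[Threshold]
\label{thm:tree}
Assume (C.1)--(C.2), and fix such a tree with positive bounds. If
$\lambda_{\max}(H) \le 1$, the harmonic scheme is asymptotically
minimax for the total risk. If $\lambda_{\max}(H) > 1$, no procedure
that predicts each study from its parent's data alone is
asymptotically minimax.
\end{theorem}

The proof is in Appendix~\ref{app:tree}. The observed differences
along two adjacent edges are correlated, since both contain the
sampling error of the shared study. A procedure that looks past the
parent can exploit this. The true differences can be correlated so as
to cancel the effect, but only if the bounds leave enough room, and
$\lambda_{\max}(H) \le 1$ is the exact condition for that.

\begin{corollary}[Reuse and chains]
\label{cor:tree}
Assume the setting of Theorem~\ref{thm:tree}.
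\begin{itemize}
\item[(i)] If study~$0$ is the parent of all the others, with bounds
$D_1, \dots, D_K$, the harmonic scheme is asymptotically minimax if
and only if $\sum_k d/(2 n_0 D_k + d) \le 1$.
\item[(ii)] For a chain of $K+1$ studies of size~$n$ with common
bound~$D$, it is asymptotically minimax if and only if
$nD \ge d \cos\frac{\pi}{K+1}$. This holds for every~$K$ if and only
if $d/(2nD + d) \le 1/3$.
\item[(iii)] For the same chain, put
$\lambda(\omega) = 2 - 2\cos\omega$ and define~$\mu$ by
$\frac1\pi \int_0^\pi (\mu - \lambda(\omega))_+\, d\omega = 2nD/d$.
Then
\begin{equation}
\label{eq:water}
\lim_{K \to \infty} \frac{V^{\mathrm{tot}}}{K}
= \frac{d}{2\pi} \int_0^\pi \ln\max\{\mu, \lambda(\omega)\}\, d\omega .
\end{equation}
\end{itemize}
\end{corollary}

Part~(i) says that the harmonic law survives reuse of a dataset as
long as the later studies borrow at most one copy of its likelihood
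between them. Formula~\eqref{eq:water} has the water-filling form
familiar from Gaussian channels~\cite{CoverThomas06}. The threshold
$nD = d$ is the point at which~$\mu$ reaches the top of the
spectrum~$\lambda$.

\section{Numerical Illustration}
\label{sec:numerics}

The figures below evaluate the asymptotic formulas. They are not
finite-sample risks. Take $d = 1$, $N = 1000$, and three historical
studies of sizes $100$, $400$, $1000$ at distances $0.05$, $0.1$,
$0.2$. Formula~\eqref{eq:closed} gives $x^{*} = 60/7$.
Table~\ref{tab:star} compares four choices of exponents. The minimax
rule drops the largest study and takes equal effective sizes from the
other two. Applying the harmonic law to each study is worse than
using only the nearest one.

\begin{table}[ht]
\centering
\caption{Leading term of~\eqref{eq:expansion}, in nats, with aligned
discrepancies $\|\theta_u - \theta\|_\theta = \delta_u$.}
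\label{tab:star}
\vspace{6pt}
\begin{tabular}{l|ccc|c|c}
\hline
Rule & \multicolumn{3}{c|}{Exponents} & $E$ & Risk \\
\hline
Minimax rule~\eqref{eq:law}    & 0.571 & 0.143 & 0     & 114.3 & 1.14 \\
Harmonic law, nearest study    & 0.8   & 0     & 0     & 80    & 1.30 \\
Harmonic law, each study       & 0.8   & 0.2   & 0.024 & 184.4 & 1.34 \\
Pooling                        & 1     & 1     & 1     & 1500  & 8.26 \\
\hline
\end{tabular}
\end{table}

For the total risk, take a chain of four equal studies with
$2nD/d = 1/3$. Pass to successive differences and measure variances
in units of~$1/n$. Then~$\Omega$ is tridiagonal with entries~$2$
and~$-1$, and~$\cC$ consists of the positive semidefinite matrices
with diagonal at most~$1/3$. For the candidate
$\Sigma_1 = \one\one^{\top}/3$,
\begin{equation*}
P = (\Omega + \Sigma_1)^{-1} = \frac1{32}
\begin{pmatrix} 15 & 4 & -1 \\ 4 & 16 & 4 \\ -1 & 4 & 15 \end{pmatrix},
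\qquad
\diag(P\one) - P = \frac1{32}
\begin{pmatrix} 3 & -4 & 1 \\ -4 & 8 & -4 \\ 1 & -4 & 3 \end{pmatrix}.
\end{equation*}
The second matrix has eigenvalues $0$, $2/32$, $12/32$. Hence
$\tr P\Sigma \le \one^{\top} P \one/3 = \tr P\Sigma_1$ on~$\cC$, and
$\Sigma^{*} = \Sigma_1$ by concavity. The last row of~$P$ gives the
weights $(11, 5, -1)/15$ for ages $1, 2, 3$ and the conditional
variance $32/15$, so $E_3 = 15n/17$. The last study therefore uses
the exponents $11/17$, $5/17$, and~$-1/17$. If only its own loss
counted, Corollary~\ref{cor:age} would give $5/8$, $1/4$, and~$0$.

\section{Discussion}
\label{sec:discussion}

Bounds on the expected divergence between studies determine both how
to borrow and how much. In the limits considered here, a safeguarded
power prior is minimax among all procedures. For the loss of one
study its exponents are given by~\eqref{eq:law}, and computing them
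takes a shortest-path search and a sort. The number~$E^{*}$ has a
meaning that is independent of any prior. By~\eqref{eq:value}, the
whole network is worth as much as~$E^{*}$ observations drawn from the
current distribution.

There are four limitations. First, Theorem~\ref{thm:main} needs
$E^{*} \to \infty$, so it does not cover a heterogeneity that keeps
the cap bounded, and Theorems~\ref{thm:total} and~\ref{thm:tree} hold
the network fixed. Second, the studies share one sampling model,
which excludes shifts of the covariate design. Third, the
bounds~$D_e$ are taken as known. Fourth, the value is exact for
bounds in expectation, while for deterministic bounds
Theorem~\ref{thm:hard} locates it only within~$\gamma_d$.

\appendix

\section{Proof of Proposition~\ref{prop:risk}}
\label{app:risk}

In the appendices, $c$ and~$C$ are positive constants that may change
from line to line. By (C.1),
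$|\nabla^j p_\vartheta| \le C M^j p_\vartheta$ for $j \le 3$.
Taylor's formula with integral remainder and Fubini's theorem then
show that the score has mean zero and covariance
$I(\vartheta) = -\E_\vartheta \nabla^2 \ln p_\vartheta$, and that
\begin{equation}
\label{eq:lip}
|\E_{\vartheta'} f - \E_\vartheta f| \le C|\vartheta' - \vartheta|
\qquad \text{whenever } |f| \le M^2 .
\end{equation}
In particular~$I$ is Lipschitz. With $z = \vartheta' - \vartheta$,
Taylor expansion gives, uniformly on~$B^{+}$,
\begin{equation}
\label{eq:local}
\E_{\vartheta'} \nabla \ln p_\vartheta = I(\vartheta) z + O(|z|^2),
\qquad
2\KL{\vartheta'}{\vartheta} = \|z\|_\vartheta^2 + O(|z|^3).
\end{equation}
By (C.2) and compactness, also
$\KL{\vartheta'}{\vartheta} \ge c|z|^2$.

\begin{lemma}
\label{lem:laplace}
Let $y_i \sim p_{\vartheta_i}$ be independent, with
$\vartheta_i, \theta \in B$. Let real weights~$\alpha_i$ with sum~$t$
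satisfy $|\alpha_i| \le A$, $\sum_i |\alpha_i| \le At$, and
$\sum_i |\alpha_i|\,|\vartheta_i - \theta|^2 \le A\ln^2 t$. Put
\begin{equation*}
F(\vartheta) = \sum_i \alpha_i \ln\frac{p_\vartheta(y_i)}{p_\theta(y_i)},
\qquad
S = I(\theta)^{-1/2}\, \nabla F(\theta).
\end{equation*}
Then, with probability at least $1 - C/\ln^2 t$,
\begin{equation*}
\ln \int e^{F} \pi_0
= \frac d2 \ln\frac{2\pi}{t}
+ \ln\frac{\pi_0(\theta)}{\sqrt{\det I(\theta)}}
+ \frac{|S|^2}{2t} + o(1),
\end{equation*}
where the error has a uniform deterministic bound that vanishes as
$t \to \infty$.
\end{lemma}

\begin{proof}
Write $\ell = \ln t$. By Cauchy--Schwarz,
$\sum_i |\alpha_i|\,|\vartheta_i - \theta| \le A\ell\sqrt t$. For a
fixed~$f$ with $|f| \le CM$, inequality~\eqref{eq:lip} and
Chebyshev's inequality give
\begin{equation}
\label{eq:lln}
\sum_i \alpha_i f(y_i) = t\,\E_\theta f + O(\ell\sqrt t)
\end{equation}
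outside an event of probability $C/\ell^2$. Likewise
$\sum_i |\alpha_i| M(y_i) \le Ct$ outside an event of
probability~$C/t$. Applying~\eqref{eq:lln} to the first and second
derivatives at~$\theta$ gives $|S| \le C\ell\sqrt t$ and
\begin{equation*}
F(\theta + z) = z^{\top} I(\theta)^{1/2} S - \frac t2 \|z\|_\theta^2
+ O\bigl(\ell\sqrt t\,|z|^2 + t|z|^3\bigr).
\end{equation*}

On the ball $|z| \le \ell^2/\sqrt t$ the remainder is
$O(\ell^6/\sqrt t)$, and the quadratic part peaks at a point of norm
$O(\ell/\sqrt t)$. This ball therefore contributes the stated
Gaussian integral, which is at least $c\,t^{-d/2}$.

For a small fixed~$r_0$ and $\ell^2/\sqrt t \le |z| \le r_0$, the
same expansion gives $F \le -ct|z|^2 \le -c\ell^4$. For
$|z| \ge r_0$, note that $F/t$ is $C$-Lipschitz and
$\KL{\theta}{\theta + z} \ge c r_0^2$. Applying~\eqref{eq:lln} to
$\ln(p_\vartheta/p_\theta)$ at the points of a fixed, sufficiently
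fine, finite net gives $F \le -ct$ there. These two regions
contribute $o(t^{-d/2})$.
\end{proof}

Write~$p$ for the true density of the current data, and~$\tilde q$
and~$q_0$ for the predictive densities under~$\pi_a$ and~$\pi_0$. Put
$v = \frac d2 \ln(1 + N/E)$. Restrict the integral defining~$q_0$ to
a ball of radius $c/\sqrt N$ about~$\theta$ and apply Jensen's
inequality with the uniform law on the ball. The linear Taylor term
averages to zero, so $\ln(p/q_0) \le \frac d2 \ln N + C\bar M$,
where~$\bar M$ is the average of~$M$ over the current data. Since
$q_a \ge q_0/(1+E)$,
\begin{equation}
\label{eq:pathcrude}
\ln(p/q_a) - v \le C\ln E + C\bar M .
\end{equation}
Taking expectations proves~\eqref{eq:crude}.

Now let $Q \le A\ln^2 E$. The ratio $\tilde q/p$ is a quotient of two
integrals of the kind in Lemma~\ref{lem:laplace}. The denominator has
$t = E$ and normalized score~$S$. The numerator adds the current
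observations with weight one, so it has $t = E + N$ and normalized
score $S + S'$. Outside an event of probability $C/\ln^2 E$, we get
$\ln(p/\tilde q) = v + Z + o(1)$, where
\begin{equation*}
Z = \frac{|S|^2}{2E} - \frac{|S + S'|^2}{2(E+N)}
= \frac{EN}{2(E+N)} \Bigl|\frac SE - \frac{S'}{N}\Bigr|^2
- \frac{|S'|^2}{2N}.
\end{equation*}
Both~$\bar M$ and $|S'|^2/N$ have bounded second moments. By
\eqref{eq:pathcrude} and Cauchy--Schwarz, the exceptional event
contributes at most $C/\ln E$ to the expectation of
$\ln(p/q_a) - v - Z$. Elsewhere we use $q_a \ge \tilde q\,E/(1+E)$.
Hence $R_K \le v + \E Z + o(1)$.

The vector~$S'$ is centered and independent of~$S$, with
$\E|S'|^2 = dN$. Therefore
\begin{equation*}
\E Z = \frac{N}{2(E+N)} \Bigl[\frac{\E|S|^2}{E} - d\Bigr].
\end{equation*}
By~\eqref{eq:local},
$\E S = I(\theta)^{1/2} \sum_u n_u a_u (\theta_u - \theta) + O(Q)$,
and the first term is $O(\sqrt{EQ})$. By~\eqref{eq:lip}, the
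covariance of~$S$ has trace $d\sum_u n_u a_u^2 + O(\sqrt{EQ})$. The
resulting error in $\E|S|^2$ is $O(\sqrt E \ln^3 E)$, which
proves~\eqref{eq:expansion}.

Finally let $Q \le A$ and $N \le AE$. Then $v + Z$ is bounded
in~$L^2$. Since $\E[q_0/p] = 1$, the safeguard adds a term to~$q_a/p$
that vanishes in probability, and so $\ln(p/q_a) - v - Z \to 0$ in
probability. The negative part of this difference is uniformly
integrable, because $\Pr\{\ln(p/q_a) < -s\} \le e^{-s}$. This gives
the reverse inequality. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We drop the stars from $a^{*}$, $x^{*}$, $E^{*}$ and again write
$v = \frac d2 \ln(1 + N/E)$.

\paragraph{Upper bound.}
Fix a shortest path from each~$u$ to~$K$. Let~$r_u$ be the sum of
$\sqrt{2\KL{\theta_i}{\theta_j}}$ over its edges $\{i,j\}$, $i < j$.
For $\Pi \in \cP$, Minkowski's inequality gives
$\E_\Pi r_u^2 \le d\,\delta_u^2$. Every parameter on the path is
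within~$Cr_u$ of~$\theta$. Applying~\eqref{eq:local} on each edge,
and using that~$I$ is Lipschitz, we obtain
\begin{equation*}
|\theta_u - \theta| \le C r_u,
\qquad
\|\theta_u - \theta\|_\theta \le r_u + C r_u^2 .
\end{equation*}

We have $\sum_u n_u a_u \delta_u^2 \le 1$. For $x > 0$ this follows
from~\eqref{eq:ident}, since $\delta_u \le 1/x$ when $a_u > 0$. For
$x = 0$ all the~$\delta_u$ vanish. By Markov's inequality, the event
$\sum_u n_u a_u r_u^2 \le \ln^2 E$ therefore fails with
$\Pi$-probability at most $d/\ln^2 E$. On this event
$Q \le C\ln^2 E$ and
\begin{equation*}
\Bigl\|\sum_u n_u a_u (\theta_u - \theta)\Bigr\|_\theta^2
\le \Bigl(\sum_u n_u a_u r_u\Bigr)^2 + O(\sqrt E \ln^3 E).
\end{equation*}
Since $\sum_u n_u a_u^2 = E - x^2$, expansion~\eqref{eq:expansion}
becomes
\begin{equation}
\label{eq:pointwise}
R_K(q_a, \bth) \le v + \frac{N}{2(E+N)} \cdot
\frac{(\sum_u n_u a_u r_u)^2 - d\,x^2}{E} + o(1).
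\end{equation}
The last fraction is at least~$-d$. Its $\Pi$-expectation is at most
zero, by Minkowski's inequality and~\eqref{eq:ident}. Off the event
we use~\eqref{eq:crude}, at an expected cost of $O(1/\ln E)$. Hence
$\E_\Pi R_K(q_a, \bth) \le v + o(1)$, uniformly over~$\cP$.

\paragraph{An entropy formula.}
Fix an interior point~$\bar\theta$ of~$B$, and put
$T(y) = I(\bar\theta)^{-1/2} \nabla\ln p_{\bar\theta}(y)$. By (C.1),
the map $\vartheta \mapsto \phi = \E_\vartheta T$ is continuously
differentiable, with Jacobian $I(\bar\theta)^{1/2}$ at~$\bar\theta$.
So~$\phi$ is a local coordinate. As $\phi, \phi' \to 0$, the
covariance of~$T$ and the Fisher information for~$\phi$ tend
to~$\Id$, and the divergence is $(\frac12 + o(1))|\phi - \phi'|^2$.

For $0 < \varepsilon < \frac12$, choose a radial density
$f_\varepsilon$ on~$\mathbb{R}^d$ with a smooth, compactly supported
square root, covariance $(1 - \varepsilon)\Id$, and Fisher
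information at most $(1 + 2\varepsilon)\Id$. Multiplying the normal
density by the square of a wide smooth cutoff, then normalizing and
rescaling, produces one. We may arrange that~$f_\varepsilon$ tends to
the standard normal density locally uniformly as
$\varepsilon \to 0$. Write~$h$ for differential entropy.

\begin{lemma}
\label{lem:entropy}
Fix~$r$ and~$\varepsilon$. Let $\xi = (\xi_1, \dots, \xi_r)$ have
independent components with density~$f_\varepsilon$. Given~$\xi$, let
the observations~$y_i$ be independent with coordinates
$\phi_i = \sum_j b_{ij}\xi_j$, where $b_i \in \mathbb{R}^r$. Put
$G = \Id + \sum_i b_i b_i^{\top}$. As $\max_i |b_i| \to 0$, uniformly
in the number of observations,
\begin{equation*}
-rd\varepsilon - o(1) \le
h(\xi \mid y) - \frac{rd}{2}\ln(2\pi e) + \frac d2 \ln\det G
\le o(1).
\end{equation*}
\end{lemma}

\begin{proof}
Consider the estimator
$\hat\xi = (G^{-1} \otimes \Id) \sum_i b_i \otimes T(y_i)$. Its error
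is
\begin{equation*}
\hat\xi - \xi = (G^{-1} \otimes \Id)
\Bigl[\sum_i b_i \otimes (T(y_i) - \phi_i) - \xi\Bigr].
\end{equation*}
The terms in the bracket are centered and uncorrelated, so the error
has covariance at most $(1 + o(1))\,G^{-1} \otimes \Id$. The upper
bound follows from $h(\xi \mid y) \le h(\hat\xi - \xi)$ and the
maximum-entropy property of the normal law.

For the lower bound we use Stam's inequality~\cite{Stam59,Dembo91}. A
density on~$\mathbb{R}^s$ with a compactly supported $C^1$ square
root and Fisher information matrix~$\mathcal{J}$ has entropy at least
$\frac s2 \ln(2\pi e) - \frac12 \ln\det\mathcal{J}$. (This follows
from the usual trace form by a linear change of variables.) Apply it
to the posterior of~$\xi$. The posterior score is the prior score
plus the scores of the observations, and these terms are
uncorrelated. Hence
$\E\mathcal{J} \preceq (1 + 2\varepsilon + o(1))\,G \otimes \Id$.
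Concavity of $\ln\det$ completes the proof.
\end{proof}

Under a law of this kind, the Bayes predictive density minimizes the
average risk of predicting~$\cD_k$ from a set~$\cD_{\cS}$ of other
studies. The minimum is the conditional mutual information
\begin{equation}
\label{eq:bayes}
h(\xi \mid \cD_{\cS}) - h(\xi \mid \cD_{\cS}, \cD_k).
\end{equation}

\paragraph{Lower bound.}
Take $r = 1$ and $x' = \max\{x, E^{1/4}\}$. Give study~$u$ the
coordinate $b_u \xi$, where
\begin{equation}
\label{eq:lfp}
b_u = (1/x' - \delta_u)_+, \qquad u = 0, \dots, K, \qquad \delta_K = 0 .
\end{equation}
Then $\max_u b_u \le E^{-1/4}$. On an edge $e = \{i,j\}$, the
triangle inequality gives $|b_i - b_j| \le \sigma_e$, so that
\begin{equation}
\label{eq:edge}
2\KL{\theta_i}{\theta_j} \le (1 + o(1))\,\sigma_e^2\,|\xi|^2 .
\end{equation}
Since $\E|\xi|^2 = (1 - \varepsilon)d$, the law belongs to~$\cP$ for
large~$E$.

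Put $E' = x'^2 + \sum_u n_u (1 - x'\delta_u)_+^2$, which is at most
$E + \sqrt E$. The historical data have $G = E'/x'^2$, and the full
data have $G = (E' + N)/x'^2$. By Lemma~\ref{lem:entropy}
and~\eqref{eq:bayes}, every procedure has average risk at least
\begin{equation*}
\frac d2 \ln\Bigl(1 + \frac{N}{E'}\Bigr) - d\varepsilon - o(1)
\ \ge\ v - d\varepsilon - o(1).
\end{equation*}
For fixed~$\varepsilon$, all errors are controlled by~$E$ alone.
Letting $\varepsilon \to 0$ proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:hard}}
\label{app:hard}

Point masses that obey the bounds lie in~$\cP$, so $V_0 \le V$. For
the other inequality, keep the notation of Appendix~\ref{app:main}.
Let~$\Pi$ be the law of~$\xi$ in the construction~\eqref{eq:lfp},
and~$\bar q$ its Bayes predictive density. Write $R(q, \xi)$ for the
risk, and~$o_\varepsilon$ for terms that vanish when $E \to \infty$
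and then $\varepsilon \to 0$.

By~\eqref{eq:edge}, $r_u \le (1 + o(1))\delta_u|\xi|$. As~$\xi$ is
bounded, \eqref{eq:pointwise} applies on its whole support and gives
\begin{equation*}
R(q_a, \xi) \le \Psi(\xi) + o(1),
\qquad
\Psi(\xi) = v + \frac\beta2 (|\xi|^2 - d),
\qquad
\beta = \frac{N x^2}{(E+N)E} \in [0, 1].
\end{equation*}
On the other hand, $\E_\Pi \Psi \le v$ and
$\E_\Pi R(q_a, \xi) \ge \E_\Pi R(\bar q, \xi) \ge v - o_\varepsilon$.
It follows that
\begin{equation*}
\E_\Pi |R(q_a, \xi) - \Psi(\xi)| = o_\varepsilon,
\qquad
\eta := \E \ln(\bar q/q_a) = o_\varepsilon,
\end{equation*}
the last expectation being over~$\xi$ and the data. The number~$\eta$
is the divergence between two joint laws of the data. The negative
part of $\ln(\bar q/q_a)$ has mean at most their total variation
distance, so Pinsker's inequality gives
$\E|\ln(\bar q/q_a)| \le \eta + \sqrt{2\eta}$. Therefore
\begin{equation}
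\label{eq:L1}
\E_\Pi |R(\bar q, \xi) - \Psi(\xi)| = o_\varepsilon .
\end{equation}

Let~$\Pi'$ be uniform on the ball $|\xi|^2 \le (1 - \varepsilon)d$.
By~\eqref{eq:edge}, every point of the ball obeys the deterministic
bounds for large~$E$. Put $\tau = d - \E_{\Pi'}|\xi|^2 \ge 0$. The
density $d\Pi'/d\Pi$ is bounded uniformly in small~$\varepsilon$,
so~\eqref{eq:L1} yields
$\E_{\Pi'} R(\bar q, \xi) \ge v - \tau/2 - o_\varepsilon$. A ball of
radius~$\sqrt d$ has volume $(\pi d)^{d/2}/\Gamma(1 + d/2)$, whence
$\KL{\Pi'}{\Pi} = \gamma_d - \tau/2 + o_\varepsilon$.

For any procedure~$q$, the ratio $q/\bar q$ has mean one under the
joint law generated by~$\Pi$. The variational inequality for relative
entropy then bounds the mean of $\ln(q/\bar q)$, under the joint law
generated by~$\Pi'$, by $\KL{\Pi'}{\Pi}$. Hence
\begin{equation*}
\E_{\Pi'} R(q, \xi) \ge \E_{\Pi'} R(\bar q, \xi) - \KL{\Pi'}{\Pi}
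\ge v - \gamma_d - o_\varepsilon .
\end{equation*}
Since $V = v + o(1)$, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:total}}
\label{app:total}

\paragraph{Lower bound.}
Fix $\Sigma \in \cC$ and $L \ge 0$. Apply Lemma~\ref{lem:entropy}
with $r = K + 1$, giving the observations of study~$k$ the vector
$b_k = m^{-1/2}(L, s_k)$. Here $s_0 = 0$, and~$s_k$ is row~$k$
of~$\Sigma^{1/2}$ for $k \ge 1$. On each edge,
$|b_i - b_j|^2 \le \sigma_e^2/m$, so the law satisfies the scaled
bounds for large~$m$.

Introduce the scalar normal variables $X_k = L\zeta + g_k + \nu_k$,
$0 \le k \le K$. Here $\zeta \sim \mathcal{N}(0,1)$,
$g \sim \mathcal{N}(0, \Sigma)$, and
$\nu_k \sim \mathcal{N}(0, 1/n_k)$ are independent, and $g_0 = 0$.
By Sylvester's determinant identity, the matrix~$G$ of a set~$\cS$ of
studies has determinant
$\bigl(\prod_{k \in \cS} n_k\bigr) \det\mathrm{Cov}(X_{\cS})$.
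By~\eqref{eq:bayes}, any prediction of study~$k$ from the studies
in~$\cS$ thus has average risk at least
\begin{equation}
\label{eq:condvar}
\frac d2 \ln\bigl(n_k \Var[X_k \mid X_{\cS}]\bigr)
- (K+1)d\varepsilon - o(1).
\end{equation}

Take $\cS = \{0, \dots, k-1\}$ and sum over~$k$. The product of the
conditional variances is the determinant of the covariance of
$U = (X_k - X_0)_{k \ge 1}$ given~$X_0$. As $L \to \infty$, that
covariance tends to $\mathrm{Cov}(U) = \Omega + \Sigma$. Choosing
$\Sigma = \Sigma^{*}$ and letting $\varepsilon \to 0$ and
$L \to \infty$ gives
$\liminf_m V_m^{\mathrm{tot}} \ge V^{\mathrm{tot}}$.

The representation $U_k = g_k - \nu_0 + \nu_k$ also shows that
$0 < E_k < \infty$ in~\eqref{eq:regress}. Indeed, $1/E_k$ is the
conditional variance of $g_k - \nu_0$ given $U_1, \dots, U_{k-1}$,
and this stays positive even after further conditioning on~$g$.

\paragraph{Upper bound.}
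For an arbitrary scheme, define $E_k = \sum_{u<k} n_u a_{ku}$,
$w_{ku} = n_u a_{ku}/E_k$, and $\tau_k = 1/n_k + 1/E_k$. Let~$W$ be
the $K \times K$ unit lower triangular matrix with
$W_{ku} = -w_{ku}$ for $1 \le u < k$. Put
\begin{equation*}
P = W^{\top} \diag(1/\tau_k)\, W,
\qquad
\Sigma(\bth)_{kl} = \frac md\,
(\theta_k - \theta_0)^{\top} I(\theta_0)\, (\theta_l - \theta_0).
\end{equation*}
Triangular factorization is unique, so~$P$ determines the scheme. The
scheme in the theorem has $P = P^{*} := (\Omega + \Sigma^{*})^{-1}$.

Under the scaled bounds, the event
$m \max_k |\theta_k - \theta_0|^2 \le \ln^2 m$ fails with probability
$O(1/\ln^2 m)$. By~\eqref{eq:crude}, its complement contributes~$o(1)$
to the average risk. On the event, \eqref{eq:expansion} applies to
every study, and $I(\theta_k)$ may be replaced by $I(\theta_0)$ at a
cost of~$o(1)$. Because the weights~$w_{ku}$ sum to one,
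$(W\Omega W^{\top})_{kk} = 1/n_k + \sum_{u<k} w_{ku}^2/n_u$, and
\eqref{eq:expansion} reads
\begin{equation*}
R_k \le \frac d2 \Bigl[\ln(n_k \tau_k)
+ \frac{(W(\Omega + \Sigma(\bth))W^{\top})_{kk}}{\tau_k} - 1\Bigr] + o(1).
\end{equation*}
The total risk is therefore at most
$\mathcal{L}(P, \Sigma(\bth)) + o(1)$ on the event, where
\begin{equation*}
\mathcal{L}(P, \Sigma) = \frac d2 \Bigl[\sum_{k=1}^{K} \ln n_k
- \ln\det P + \tr P(\Omega + \Sigma) - K\Bigr].
\end{equation*}

By~\eqref{eq:local}, the expectation of~$\Sigma(\bth)$ restricted to
the event lies in $(1 + o(1))\,\cC$. Since~$\mathcal{L}$ is affine
in~$\Sigma$, the worst-case total risk is at most
$\max_{\Sigma \in \cC} \mathcal{L}(P, \Sigma) + o(1)$. First-order
optimality in~\eqref{eq:maxdet} says that
$\tr P^{*}(\Sigma - \Sigma^{*}) \le 0$ on~$\cC$. For $P = P^{*}$ the
maximum is thus $\mathcal{L}(P^{*}, \Sigma^{*}) = V^{\mathrm{tot}}$.

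\paragraph{Uniqueness.}
Use the law of the lower bound with $\Sigma = \Sigma^{*}$ and
$L = 0$. Under it $m|\theta_k - \theta_0|^2$ is bounded, so the
equality case of Proposition~\ref{prop:risk} applies. The average
total risk of a scheme then converges to
$\mathcal{L}(P, (1 - \varepsilon)\Sigma^{*})$. An asymptotically
minimax scheme must therefore satisfy
$\mathcal{L}(P, \Sigma^{*}) \le V^{\mathrm{tot}}$. The function
$\mathcal{L}(\cdot, \Sigma^{*})$ is strictly convex with its minimum
at~$P^{*}$, so $P = P^{*}$. \qed

\section{Proofs of Theorem~\ref{thm:tree} and Corollary~\ref{cor:tree}}
\label{app:tree}

Index each edge by its later study~$k$, and let~$k'$ be the parent.
Put
\begin{equation*}
\mu_k = \frac1{n_k} + \frac1{n_{k'}} + \sigma_k^2,
\qquad
V^{\mathrm{par}} = \frac d2 \sum_{k=1}^{K} \ln(n_k \mu_k).
\end{equation*}
Theorem~\ref{thm:main}, applied to each pair $(k', k)$, bounds the
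worst-case total risk of the harmonic scheme by
$V^{\mathrm{par}} + o(1)$. Conversely, use~\eqref{eq:condvar} with
$\cS = \{k'\}$ and with the~$\Sigma$ under which the differences
$g_k - g_{k'}$ are independent with variances~$\sigma_k^2$. As
$L \to \infty$, $\Var[X_k \mid X_{k'}] \to \mu_k$. So every procedure
that uses only the parents has worst-case total risk at least
$V^{\mathrm{par}} - o(1)$. It remains to show that
$V^{\mathrm{tot}} = V^{\mathrm{par}}$ if and only if
$\lambda_{\max}(H) \le 1$.

Change coordinates in~\eqref{eq:maxdet} to the differences along the
edges, each oriented from even to odd depth. The change has
determinant~$\pm 1$. The set~$\cC$ becomes
$\{\Sigma \succeq 0 : \Sigma_{kk} \le \sigma_k^2\}$. The
matrix~$\Omega$ acquires the diagonal $1/n_k + 1/n_{k'}$, the entry
$1/n_v$ for two edges that meet at~$v$, and zeros elsewhere.
Hadamard's inequality gives
$\det(\Omega + \Sigma) \le \prod_k \mu_k$ on~$\cC$. Equality holds
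only for $\Omega + \Sigma = \diag(\mu_k)$, that is, for
\begin{equation*}
\Sigma = \diag(\sigma_k)\,(\Id - H)\,\diag(\sigma_k).
\end{equation*}
This matrix lies in~$\cC$ exactly when $\lambda_{\max}(H) \le 1$.
Since the maximum over~$\cC$ is attained, Theorem~\ref{thm:tree}
follows.

In case~(i) of the corollary, the last matrix is
$\diag(\sigma_k^2 + 1/n_0) - \one\one^{\top}/n_0$. It is positive
semidefinite if and only if $\sum_k 1/(1 + n_0\sigma_k^2) \le 1$.

In case~(ii), put $\kappa = 2nD/d$. Then~$\kappa H$ is the adjacency
matrix of a path on~$K$ vertices, whose largest eigenvalue is
$2\cos\frac{\pi}{K+1}$. The condition holds for all~$K$ exactly when
$\kappa \ge 2$, and the harmonic exponent is $1/(1 + \kappa)$.

For~(iii), orient all edges forward. Then~$n\Omega$ is the Toeplitz
matrix with symbol~$\lambda$, and its eigenvalues are
$\lambda_j = \lambda(\pi j/(K+1))$. The Toeplitz matrix with symbol
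$(\mu - \lambda)_+$ is positive semidefinite with diagonal~$\kappa$,
so it is a feasible value of~$n\Sigma$. By Szeg\H{o}'s
theorem~\cite{Gray06}, $K^{-1}\ln\det$ of the Toeplitz matrices of a
positive continuous symbol tends to the mean of its logarithm. This
gives the lower bound in~\eqref{eq:water}.

For the upper bound, take any feasible~$\Sigma$, and let~$s_j$ be the
diagonal entries of~$n\Sigma$ in the eigenbasis of~$\Omega$. Then
$s_j \ge 0$ and $\sum_j s_j \le K\kappa$. Hadamard's inequality and
the concavity of the logarithm give
\begin{equation*}
\ln\det(n\Omega + n\Sigma) \le \sum_j \ln(\lambda_j + s_j)
\le \sum_j \Bigl[\ln\max\{\mu, \lambda_j\}
+ \frac{s_j - (\mu - \lambda_j)_+}{\mu}\Bigr].
\end{equation*}
Divide by~$K$ and pass to the limit in the Riemann sums. By the
definition of~$\mu$, the second term has limit superior at most zero,
which proves~\eqref{eq:water}. \qed

\end{document}
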